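\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Fermionic Gaussian states asymptotically minimise the average entropy of a random subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Page curve of random fermionic Gaussian states is a standard benchmark for the entanglement of free fermions. We prove that it is also a sharp lower bound for interacting fermions. For every state of $N$ modes that commutes with fermion parity, the von Neumann entropy of a subsystem, averaged over Haar distributed Gaussian unitaries, is at least its value for a pure Gaussian state, up to an error $o(N)$ that is uniform in the state. The same holds when the Majorana modes are attenuated independently after the rotation. In particular, the Page curve of maximally degenerate mixed Gaussian states is, to leading order, the minimum over all states that have undergone the same uniform attenuation. As an application, consider a random parity-preserving Hamiltonian whose law is invariant under Gaussian unitaries, such as a Sachdev--Ye--Kitaev model. With overwhelming probability, the leading order bound holds simultaneously for all its eigenstates of definite parity and multiplicity at most $N$. The proof assigns a level density to non-Gaussian states and shows that the second variation at a minimiser forces this density to be that of random matrix theory.
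\end{abstract}

\section{Introduction}

Two curves organise much of what is known about the typical entanglement of fermions. The first is due to Page~\cite{page}. In a Haar random pure state of $N$ modes, a subsystem containing a fraction $f\leq1/2$ of them has entropy $Nf\log2$ to leading order, which is the largest possible value. The second belongs to random pure Gaussian states and to eigenstates of random quadratic Hamiltonians~\cite{lcb,lrv,bhk}. Its volume-law coefficient is
\begin{equation}\label{pure}
\mathcal P_1(f)=f(\log2-1)-(1-f)\log(1-f).
\end{equation}
Both curves serve as benchmarks for chaotic and integrable systems, see the review~\cite{review}. Hackl, Kieburg and Maldonado~\cite{hkm} extended the Gaussian calculation to mixed states and to the mutual information. They also pointed out that the average can be read in a second way: the state is fixed, and the decomposition into subsystems is random.

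In this reading every fermionic state has a Page curve, whether or not it is Gaussian. It is then natural to ask which state has the lowest one. The usual extremality of Gaussian states gives no answer, since they \emph{maximise} the entropy at fixed covariance matrix. Random matrix theory does not apply directly either, since the entropy of an interacting state is not a function of its covariance matrix.

We show that pure Gaussian states have the lowest curve to leading order in $N$. Thus, for any ensemble of pure fermionic states that is invariant under Gaussian unitaries, the volume-law coefficient lies between $\mathcal P_1(f)$ and $f\log2$, and both ends are attained. The mixed state curve that~\cite{hkm} obtained at maximal degeneracy is extremal in the same sense, among states exposed to a given amount of noise.

The closest earlier result is by Nanda and Wang~\cite[Appendix D]{nw}. They bound the average second Rényi entropy of an arbitrary state of definite parity, and deduce a volume law for all eigenstates of the quartic Sachdev--Ye--Kitaev (SYK) model. That route cannot reach~\eqref{pure}, because the second Rényi entropy of a random Gaussian state is smaller than its von Neumann entropy by a term of order $N$. Our question also resembles the Wehrl entropy problem~\cite{ls}, recently settled for compact semisimple groups by Zhang (see the account in~\cite{reuvers}). There the entropy is classical, whereas here it belongs to an exponentially large quantum system. Our noise model is that of Bravyi~\cite{bravyi}, who studied it in a fixed mode basis. Gaussian optimality should not be taken for granted for fermions, as it fails for the entanglement of formation~\cite{adesso}.

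The proof borrows several ideas. Summing a second variation over complexified symmetry directions goes back to Lawson and Simons~\cite{lawson}, and second variations also underlie recent optimality results for bosons~\cite{ga}. The entropy production of fermionic noise is studied in~\cite{cm}. Our limiting argument combines the Kubo--Martin--Schwinger (KMS) condition~\cite{br} with exchangeability, in the spirit of the fermionic de Finetti theorem~\cite{cf}. The main new steps are a subordination relation that holds for arbitrary noisy states, and the identity by which it turns the second variation into a perfect square.

The article is organised in the following way. Sec.~\ref{sec:setting} fixes the setting and states the results. Sec.~\ref{sec:finite} collects estimates at finite system size. In Sec.~\ref{sec:limit} we construct the limiting level density of a non-Gaussian state. In Sec.~\ref{sec:proofs} we determine this density for a minimiser and prove the theorems. Sec.~\ref{sec:outlook} discusses what remains open.

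\section{Page curves of general fermionic states}\label{sec:setting}

We describe $N$ modes by $n=2N$ Majorana operators with $\{\gamma_k,\gamma_l\}=2\delta_{kl}$, and write $\gamma(v)=\sum_kv_k\gamma_k$ for $v\in\mathbb R^n$. An operator is \emph{even} if it commutes with fermion parity, that is, if it is a combination of monomials of even degree. For any state $\rho$, the antisymmetric matrix with off-diagonal entries $J_{kl}=\ii\Tr(\rho\gamma_k\gamma_l)$ has singular values in $[0,1]$.

Each $M\in\mathrm O(n)$ is implemented by a Gaussian unitary with $U_M\gamma(v)U_M^\dagger=\gamma(Mv)$. We abbreviate $Z_M=U_MZU_M^\dagger$ and denote the Haar average over $M$ by $\langle\cdot\rangle$. The pure Gaussian states form the orbit of the vacuum $\rho_G$. A subsystem $A$ is a set of $N_A$ modes, and $S_A(\rho)$ is the von Neumann entropy of the restriction of $\rho$ to $A$. The \emph{Page curve of $\rho$} is $\langle S_A(\rho_M)\rangle$, as a function of $N_A$.

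To include mixed Gaussian states, we add noise. Let $\alpha_k$ be the automorphism that reverses the sign of $\gamma_k$ and fixes the other generators. On even operators it acts as $\alpha_k(Z)=\gamma_kZ\gamma_k$. For a profile $\lambda\in[0,1]^n$, the attenuation channel is
\begin{equation}\label{channel}
\Phi_\lambda=\prod_{k=1}^n\big[(1-p_k)\,\mathrm{id}+p_k\alpha_k\big],\qquad p_k=\frac{1-\sqrt{\lambda_k}}2 .
\end{equation}
It multiplies a monomial by $\sqrt{\lambda_k}$ for each factor $\gamma_k$ in it. If all $\lambda_k$ equal $y$, we write $\Phi_y$. This uniform channel depends only on the degree, so it commutes with every $U_M$.

The state $\Phi_y(\rho_G)$ is Gaussian, with all singular values of $J$ equal to $y$. Put
\[
s(x)=-\frac{1+x}2\log\frac{1+x}2-\frac{1-x}2\log\frac{1-x}2,\qquad a=\sqrt{4f(1-f)}.
\]
By~\cite[Secs.~4.3 and 5.3]{hkm}, the Page curve of $\Phi_y(\rho_G)$ divided by $N$ converges, as $N_A/N\to f$, to
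\begin{equation}\label{mixed}
\mathcal P_y(f)=\frac1\pi\int_0^a\frac{\sqrt{a^2-x^2}}{1-x^2}\,s(yx)\,\dd x+\max(2f-1,0)\,s(y).
\end{equation}
For $y=1$ and $f\leq1/2$ this is~\eqref{pure}.

Discarding modes is itself an attenuation. If $\lambda_k=y$ on the Majorana operators of $A$ and $\lambda_k=0$ elsewhere, then
\begin{equation}\label{discard}
S(\Phi_\lambda(\rho))=S_A(\Phi_y(\rho))+(N-N_A)\log2 .
\end{equation}
We therefore study the single functional
\[
\mathcal S(\rho,\lambda)=\big\langle S(\Phi_\lambda(\rho_M))\big\rangle .
\]

\begin{theorem}\label{main}
There is a sequence $\varepsilon_N\to0$ such that, for every even state $\rho$ of $N$ modes and every $\lambda\in[0,1]^{2N}$,
\[
\mathcal S(\rho,\lambda)\geq\mathcal S(\rho_G,\lambda)-\varepsilon_NN .
\]
\end{theorem}

\begin{corollary}\label{pagecor}
There is a sequence $\varepsilon'_N\to0$ such that, for every even state $\rho$, every $y\in[0,1]$ and every subsystem $A$,
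\[
\big\langle S_A(\Phi_y(\rho)_M)\big\rangle\geq N\big[\mathcal P_y(N_A/N)-\varepsilon'_N\big].
\]
Every pure Gaussian $\rho$ attains this bound up to $o(N)$.
\end{corollary}

At $y=1$ there is no noise, and the corollary concerns the Page curve of $\rho$ itself. For pure states the mutual information is $2S_A$, so Gaussian states also minimise its average to leading order. The bound moreover holds for individual rotations and for eigenstates.

\begin{theorem}\label{typical}
For every $\varepsilon>0$ there are $c>0$ and $N_0$ such that the following holds for $N\geq N_0$. Consider the property
\begin{equation}\label{property}
S_A\geq N\big[\mathcal P_1(N_A/N)-\varepsilon\big]\quad\text{for all }2^N\text{ subsystems }A.
\end{equation}
(a) If $\rho$ is an even state and $M\in\mathrm{SO}(n)$ is Haar distributed, then $\rho_M$ satisfies~\eqref{property} with probability at least $1-e^{-cN^2}$.

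\noindent(b) Let $H$ be a random even Hamiltonian with the same law as $H_M$ for every $M\in\mathrm{SO}(n)$. With probability at least $1-e^{-cN^2}$, every eigenstate of $H$ of definite parity whose eigenvalue has multiplicity at most $N$ satisfies~\eqref{property}.
\end{theorem}

Part (b) covers the SYK models of any even order with Gaussian couplings, and sums of independent such models. The quadratic model shows that $\mathcal P_1$ cannot be improved.

\section{Noisy states at finite system size}\label{sec:finite}

Our strategy is to compare the derivatives of the two sides of Theorem~\ref{main} with respect to the noise. In subsection~\ref{sec:reg} we show that noise regularises every state. Subsection~\ref{sec:prod} computes the derivative, and subsection~\ref{sec:second} derives the inequality that a minimiser satisfies.

\subsection{Continuity and regularity}\label{sec:reg}

By~\eqref{channel}, $\Phi_\lambda$ is the expectation of $\alpha_e=\prod_k\alpha_k^{e_k}$, where the bits $e_k$ are independent with means $p_k$.

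\begin{lemma}\label{cont}
For all profiles $\lambda,\lambda'$ and every even state $\rho$,
\[
|S(\Phi_\lambda(\rho))-S(\Phi_{\lambda'}(\rho))|\leq\sum_ks\Big(1-\big|\sqrt{\lambda_k}-\sqrt{\lambda_k'}\big|\Big).
\]
\end{lemma}

\begin{proof}
Couple the two bit strings, independently for each $k$, so that $d=e+e'\bmod2$ has means $|p_k-p_k'|$. The right hand side is the Shannon entropy of $d$. Let $\sigma_d$ be the conditional expectation of $\alpha_e(\rho)$ given $d$. The two outputs are the means of $\sigma_d$ and of $\alpha_d(\sigma_d)$. Both entropies are thus at least the mean of $S(\sigma_d)$, and exceed it by at most the entropy of $d$.
\end{proof}

\begin{lemma}\label{reg}
Let $0<\lambda_*<1$, let $\lambda_k\leq\lambda_*$ for all $k$, and put $C=(1+\sqrt{\lambda_*})/(1-\sqrt{\lambda_*})$. For an even state $\rho$, the state $\tau=\Phi_\lambda(\rho)$ is invertible. For every unit vector $v$ and every non-empty index set $I$,
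\begin{gather}
C^{-1}\tau\leq\gamma(v)\tau\gamma(v)\leq C\tau,\qquad\|[\log\tau,\gamma(v)]\|\leq\log C,\label{harnack}\\
\Big\|\tau-\frac1{|I|}\sum_{l\in I}\gamma_l\tau\gamma_l\Big\|_1\leq\sqrt{C/|I|}.\label{oneerror}
\end{gather}
\end{lemma}

\begin{proof}
Write $\Phi_\lambda=\Phi_{\lambda_*}\Phi_{\lambda/\lambda_*}$ and express the uniform factor in a basis containing $v$. Then $\tau=(1-p)\sigma+p\gamma(v)\sigma\gamma(v)$ for a state $\sigma$, with $(1-p)/p=C$. This gives the operator inequalities. They make the kernel of $\tau$ invariant under all $\gamma(v)$, hence trivial. Operator monotonicity of the logarithm gives the commutator bound.

Now flip one uniformly chosen bit $l\in I$ of $e$. The new law has density $|I|^{-1}\sum_{l\in I}[p_l/(1-p_l)]^{1-2e_l}$ with respect to the old one. The summands are independent, have mean one and lie in $[0,C]$. The density therefore has variance at most $C/|I|$, and~\eqref{oneerror} follows.
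\end{proof}

\subsection{Entropy production}\label{sec:prod}

Under the assumptions of Lemma~\ref{reg}, we now let $\tau=\Phi_\lambda(\rho_M)$ and allow all operators to depend on $M$. Define
\[
\varphi_N(Y)=\langle\Tr\tau Y\rangle,\qquad(Y,Z)_N=\tfrac12\varphi_N(\{Y^\dagger,Z\}),\qquad\|Y\|_N^2=(Y,Y)_N,
\]
as well as
\[
\Omega Y=[\log\tau,Y],\qquad Y(r)=e^{\ii r\Omega}Y=\tau^{\ii r}Y\tau^{-\ii r},\qquad\X=\tanh(\Omega/2).
\]
In an eigenbasis of $\tau$, the map $\Omega$ multiplies the entry $Y_{ab}$ by $\log(\tau_a/\tau_b)$. It is thus self-adjoint for $(\cdot,\cdot)_N$, and we have the KMS identities
\begin{equation}\label{kms}
\varphi_N(Y^\dagger Z)=(Y,(1-\X)Z)_N,\qquad\varphi_N(ZY^\dagger)=(Y,(1+\X)Z)_N.
\end{equation}
For Gaussian $\tau$, the map $\X$ preserves the span of the $\gamma_k$ and has there the spectrum of $\ii J$. For a general state it replaces the complex structure. We denote the spectral variable of $\Omega$ by $\omega$, and always put $x=\tanh(\omega/2)$.

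The degree operator is $\frac12\sum_k(\mathrm{id}-\alpha_k)$. Hence, along the profiles $t\lambda$ with $0<t\leq1$, we have $t\partial_t\tau=\frac14\sum_k(\tau-\gamma_k\tau\gamma_k)$. It follows that
\begin{equation}\label{debruijn}
t\,\partial_t\mathcal S(\rho,t\lambda)=-\frac n4\,\mathcal I(\rho,t\lambda),
\end{equation}
where the entropy production is
\begin{equation}\label{production}
\mathcal I(\rho,\lambda)=-\frac1n\sum_k\varphi_N(\gamma_k\,\Omega\gamma_k)=\frac1n\sum_k(\gamma_k,\X\Omega\gamma_k)_N\in[0,\log C].
\end{equation}
The second expression follows from~\eqref{kms} and $\{\gamma_k,\Omega\gamma_k\}=\Omega(\gamma_k^2)=0$.

\subsection{The second variation}\label{sec:second}

Put $X_{kl}=\ii\gamma_k\gamma_l$ for $k\neq l$. We call an even pure state $\rho=|u\rangle\langle u|$ \emph{stable} for $\lambda$ if replacing $u$ by the normalisation of $e^{\epsilon X_{kl}}u$ does not decrease $\mathcal S(\cdot,\lambda)$, for any $\epsilon\in\mathbb R$ and any $k\neq l$.

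Two kinds of stable states matter. By concavity, the minimum of $\mathcal S(\cdot,\lambda)$ over even states is attained at a pure state, which is stable. The vacuum is stable as well, because $e^{\epsilon X_{kl}}$ maps Gaussian vectors to Gaussian vectors and $\mathcal S$ is constant on their orbit.

For traceless Hermitian $\sigma$ one has
\[
S(\tau+\sigma)=S(\tau)-\Tr\sigma\log\tau-\tfrac12Q_\tau(\sigma)+\mathcal O(\|\sigma\|^3),
\]
where $Q_\tau$ is the Bogoliubov--Kubo--Mori form
\begin{equation}\label{bkm}
Q_\tau(\sigma)=\sum_{a,b}\frac{|\sigma_{ab}|^2}{L_{ab}},\qquad L_{ab}=\int_0^1\tau_a^z\,\tau_b^{1-z}\,\dd z .
\end{equation}

\begin{lemma}\label{hess}
Let $0<\lambda_k\leq\lambda_*<1$ for all $k$, and let $\rho$ be stable for $\lambda$. With $\beta=\sqrt{\lambda_k\lambda_l}$, define
\begin{equation}\label{sigma}
\sigma_{kl}=\frac{\beta+\beta^{-1}}2\{X_{kl},\tau\}+\frac{\beta-\beta^{-1}}2\,\ii(\gamma_k\tau\gamma_l-\gamma_l\tau\gamma_k).
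\end{equation}
Then, with an implied constant that depends only on $\lambda_*$,
\[
\frac1{n^2}\sum_{k\neq l}\langle Q_\tau(\sigma_{kl})\rangle\leq4\,\mathcal I(\rho,\lambda)+\mathcal O(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
Let $X=X_{kl}$ and $m=\Tr\rho X=J_{kl}$. Since $X^2=1$, the vectors $[1+\epsilon(X-m)]u$ parametrise, for small $\epsilon$, the curve in the definition of stability. The corresponding normalised states are
\[
\rho+(\epsilon-m\epsilon^2)\{X-m,\rho\}+\epsilon^2(X\rho X-\rho)+\mathcal O(\epsilon^3).
\]
The first variation along $\{X-m,\rho\}$ vanishes, and the coefficient of $\epsilon^2$ is non-negative. Using $Q_\tau(\sigma-2m\tau)=Q_\tau(\sigma)-4m^2$ when $\Tr\sigma=2m$, we obtain
\[
\big\langle Q_\tau\big(\Phi_\lambda(\{X,\rho\}_M)\big)\big\rangle\leq2\big\langle\Tr\big[\Phi_\lambda((\rho-X\rho X)_M)\log\tau\big]\big\rangle+4J_{kl}^2 .
\]
We sum over $k\neq l$ and use $\sum J_{kl}^2\leq n$. The tensor $\sum X_{kl}\otimes X_{kl}$ is invariant under $\mathrm O(n)$, so in the sum we may replace $(X_{kl})_M$ by $X_{kl}$. Conjugation by $X_{kl}$ commutes with $\Phi_\lambda$. Therefore
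\begin{equation}\label{summed}
\sum_{k\neq l}\big\langle Q_\tau\big(\Phi_\lambda(\{X_{kl},\rho_M\})\big)\big\rangle\leq-2\sum_{k\neq l}\varphi_N(X_{kl}\,\Omega X_{kl})+4n .
\end{equation}
The Leibniz rule gives $X_{kl}\,\Omega X_{kl}=\gamma_l(\gamma_k\Omega\gamma_k)\gamma_l+\gamma_l\Omega\gamma_l$. By~\eqref{harnack} and~\eqref{oneerror}, the right hand side of~\eqref{summed} is then $4n^2\mathcal I+\mathcal O(n^{3/2})$.

It remains to identify the argument of $Q_\tau$. For even $Z$, let $Z_+$ collect the monomials containing neither $\gamma_k$ nor $\gamma_l$, and $Z_-$ those containing both. Then
\[
Z_\pm=\tfrac14(Z\pm\gamma_kZ\gamma_k\pm\gamma_lZ\gamma_l+XZX),\qquad\{X,Z\}=2X(Z_++Z_-).
\]
Multiplication by $X$ adds both generators to $Z_+$ and removes both from $Z_-$. Hence $\Phi_\lambda(\{X,\rho_M\})=2X(\beta\tau_++\beta^{-1}\tau_-)$, which is~\eqref{sigma}.
\end{proof}

\section{Spectral statistics in the limit of large systems}\label{sec:limit}

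In this section $\rho_N$ is an arbitrary sequence of even states, with $N$ running through an infinite set of integers. We use a \emph{block profile}. This means that the indices are split into a fixed number of blocks of sizes $n_i$ with $n_i/n\to f_i>0$, and that $\lambda_k$ takes a fixed value $b_i\in(0,1)$ on block $i$. In each block we mark three indices.

If $O\in\prod_i\mathrm O(n_i)$, then $\tau(OM)=U_O\tau(M)U_O^\dagger$. Consequently, the $\varphi_N$-expectation of any expression built from $\tau$ and operators $\gamma(v)$ is unchanged when all $v$ are replaced by $Ov$. We call this \emph{block symmetry}.

We first set up the limit. We then show that the operators $\gamma_k(r)$ behave in it like free fermions, and finally we relate the different blocks.

\subsection{The limiting algebra}

Fix a free ultrafilter, and let $\lim$ denote the limit along it. Every bounded sequence then has a limit, and it converges in the ordinary sense if this limit does not depend on the ultrafilter.

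Let $\mathfrak A$ be the $C^*$-algebra of sequences $Y=(Y_N)$ of continuous operator-valued functions of $M$ such that
\[
\|Y\|=\sup_{N,M}\|Y_N(M)\|<\infty\qquad\text{and}\qquad\|Y(r)-Y\|\to0\ \text{ as }r\to0 .
\]
It carries the state $\varphi=\lim\varphi_N$. By~\eqref{harnack}, it contains the marked $\gamma_k$.

If $h,h'\in L^2(\mathbb R)$, then $h(\omega)=\int\hat h(r)e^{\ii r\omega}\dd r$ with $\|\hat h\|_1\leq\mathrm{const}\,(\|h\|_2+\|h'\|_2)$, and
\begin{equation}\label{calculus}
h(\Omega)Y=\int\hat h(r)\,Y(r)\,\dd r .
\end{equation}
Fix a smooth compactly supported $\chi$ with $0\leq\chi\leq1$ and $\chi=1$ near zero, and put $\chi_\Lambda(\omega)=\chi(\omega/\Lambda)$. Then $\chi_\Lambda(\Omega)Y\to Y$ in norm as $\Lambda\to\infty$, for each $Y\in\mathfrak A$.

The elements with $\varphi(Y^\dagger Y)=0$ form a closed left ideal, which is also closed under adjoints. Indeed, $(1+x)\chi_\Lambda^2\leq C_\Lambda(1-x)$ for some constant $C_\Lambda$. So~\eqref{kms} gives $\varphi(ZZ^\dagger)=0$ for $Z=\chi_\Lambda(\Omega)Y$, and we let $\Lambda\to\infty$. The ideal is therefore two-sided. Let $\mathfrak B$ be the quotient $C^*$-algebra. The flow $Y\mapsto Y(r)$ descends to $\mathfrak B$, and $\varphi$ is faithful on it. From now on, algebraic identities are understood in $\mathfrak B$.

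We call $\psi\in C^1(\mathbb R)$ \emph{admissible} if $\psi$ and $\psi'$ are bounded, and we write $\gamma_k[\psi]=\psi(\Omega)\gamma_k$. Apply~\eqref{calculus} to the bounded sequence $(1+\ii\Omega)\gamma_k$, with $h=\psi(1-\chi_\Lambda)/(1+\ii\omega)$. This gives
\begin{equation}\label{cutoff}
\|\gamma_k[\psi]-\gamma_k[\psi\chi_\Lambda]\|\to0\qquad(\Lambda\to\infty).
\end{equation}
Thus $\gamma_k[\psi]$ lies in the closed linear span of the $\gamma_k(r)$. Its adjoint is $\gamma_k[\overline{\psi(-\,\cdot)}]$.

\subsection{The level density of a non-Gaussian state}

\begin{proposition}\label{car}
Let $k\neq l$ be marked indices in blocks $i$ and $j$, possibly equal, and let all functions be admissible.

\noindent(a) One has $\{\gamma_k[\psi],\gamma_l[\phi]\}=0$.

\noindent(b) There is a commutative unital $C^*$-subalgebra $C(\Xi)\subset\mathfrak B$ whose elements $g$ commute with all marked $\gamma_k[\psi]$ and satisfy $\varphi(gW)=\varphi(Wg)$ for all $W\in\mathfrak B$. Each point of $\Xi$ determines symmetric probability measures $\mu_i$ on the $\omega$-axis such that
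\[
\tfrac12\{\gamma_k[\psi]^\dagger,\gamma_k[\phi]\}=\int\bar\psi\phi\,\dd\mu_i .
\]
(c) Writing $\E$ for the restriction of $\varphi$ to $C(\Xi)$, one has
\[
\varphi\big(\gamma_k[\psi_1]^\dagger\gamma_k[\psi_2]\,\gamma_l[\psi_3]^\dagger\gamma_l[\psi_4]\big)=\E\Big[\int(1-x)\bar\psi_1\psi_2\,\dd\mu_i\int(1-x)\bar\psi_3\psi_4\,\dd\mu_j\Big].
\]
\end{proposition}

The measures $\mu_i$ are the level densities. They may be random, and we do not assume that they concentrate.

\begin{proof}
(a) For $|w|<1$ let $Y=(1-w\X)^{-1}\gamma_k$, which belongs to $\mathfrak A$. Define
\[
q(Z)=\tfrac{1+w}2Z^\dagger Z+\tfrac{1-w}2ZZ^\dagger-\tfrac12\{\gamma_k,Z+Z^\dagger\}.
\]
Using~\eqref{kms} and completing the square,
\[
\varphi_N(q(Z))-\varphi_N(q(Y))=(Z-Y,(1-w\X)(Z-Y))_N\geq(1-|w|)\|Z-Y\|_N^2 .
\]
For $Z=-\gamma_lY\gamma_l$ we have $q(Z)=\gamma_lq(Y)\gamma_l$. Average over all $l\neq k$ in block $j$. The left hand side tends to zero by~\eqref{oneerror}, and the terms on the right are all equal by block symmetry. Hence $\|Y+\gamma_lY\gamma_l\|_N\to0$.

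The functions $(1-wx)^{-1}$ span a dense subspace of the continuous functions of $x\in[-1,1]$. Moreover, $\|\gamma_k[\psi]\|_N\leq\sup|\psi|$ and $\|\gamma_lZ\gamma_l\|_N\leq\sqrt C\|Z\|_N$. So $\{\gamma_k[\psi],\gamma_l\}=0$ for compactly supported $\psi$, and by~\eqref{cutoff} for all admissible $\psi$. Applying the flow gives $\{\gamma_k(r),\gamma_l(r')\}=0$, and (a) follows.

(b) Let $k$ and $l$ lie in the same block $i$. By block symmetry, (a) also holds for the pair $(\gamma_k\pm\gamma_l)/\sqrt2$. Expanding this relation shows that
\[
g_i(r,r')=\tfrac12\{\gamma_k(r),\gamma_k(r')\}
\]
is the same for all marked $k$ in block $i$. It commutes with each marked $\gamma_l(r'')$, since we can choose $k\neq l$ and use (a). The Hermitian elements $g_i(r,r')$ thus generate a commutative algebra $C(\Xi)$, which the flow preserves.

Let $g$ be one of these generators. By~\eqref{calculus}, it commutes with $h(\Omega)g$ for $h=x\chi_\Lambda^2$. Then~\eqref{kms} gives
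\[
0=\varphi([h(\Omega)g,g])=2\lim\|\X\chi_\Lambda(\Omega)g\|_N^2 .
\]
Letting $\Lambda\to\infty$ yields $\lim\|\X g\|_N=0$. This has two consequences. First, $\varphi(gW)=\varphi(Wg)$ by~\eqref{kms}, a property that extends to all of $C(\Xi)$. Second, $g(r)=g$, because $|e^{\ii r\omega}-1|/|x|$ is bounded for fixed $r$.

Hence $g_i(r,r')=g_i(0,r'-r)$. At each point of $\Xi$, the function $r\mapsto g_i(0,r)$ is real, continuous and equal to one at zero. It is positive definite because $\{Z^\dagger,Z\}\geq0$. By Bochner's theorem it is the Fourier transform of a symmetric probability measure $\mu_i$. Equations~\eqref{calculus} and~\eqref{cutoff} now give the formula in (b).

(c) Suppose that $W$ commutes with all $\gamma_k[\psi]$. By~\eqref{kms} and (b),
\[
\varphi\big(W\gamma_k[\psi_1]^\dagger\gamma_k[\psi_2]\big)=\tfrac12\varphi\big(W\{\gamma_k[\psi_1]^\dagger,\gamma_k[(1-x)\psi_2]\}\big)=\varphi\Big(W\!\int(1-x)\bar\psi_1\psi_2\,\dd\mu_i\Big).
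\]
Use this with $W=\gamma_l[\psi_3]^\dagger\gamma_l[\psi_4]$, and then once more for $l$, with $W\in C(\Xi)$.
\end{proof}

\subsection{Subordination}

For $|w|<1$ define the Green functions
\[
G_i(w)=\int\frac{\dd\mu_i}{1-wx}=\int\frac{\dd\mu_i}{1-w^2x^2}\geq1 .
\]
The next result uses the fact that the Haar measure also mixes different blocks. For Gaussian states it is an instance of subordination in free probability~\cite{biane}.

\begin{proposition}\label{subord}
There is $\theta=\theta(w)\in C(\Xi)$, independent of $i$, such that $0\leq b_i\theta<1$ and $G_i=1/(1-b_i\theta)$ for all $i$.
\end{proposition}

\begin{proof}
Take two blocks $i\neq j$ with $\kappa=b_j/b_i\leq1$. We must show that $1-1/G_j=\kappa(1-1/G_i)$.

Put $B(Y,Z)=\frac{1+w}2ZY+\frac{1-w}2YZ$. By~\eqref{kms}, $Y_k=(1-w\X)^{-1}\gamma_k$ satisfies
\begin{equation}\label{lyap}
\varphi(B(Y_k,Z))=\tfrac12\varphi(\{\gamma_k,Z\})\qquad\text{for all }Z\in\mathfrak B .
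\end{equation}
This equation determines $Y_k$. To see this, take for $Z$ the adjoint of the difference of two solutions. For $k$ in block $i$ we have $G_i=\frac12\{\gamma_k,Y_k\}$.

Now move a marked index $k$ from block $i$ to block $j$, and use primes for the resulting objects. Then
\[
\tau'=\tfrac{1+\sqrt\kappa}2\,\tau+\tfrac{1-\sqrt\kappa}2\,\gamma_k\tau\gamma_k .
\]
By~\eqref{harnack}, $C^{-1}\tau\leq\tau'\leq C\tau$, and so $\|\log\tau'-\log\tau\|\leq\log C$. The primed system therefore has the same algebras $\mathfrak A$ and $\mathfrak B$. Proposition~\ref{car} applies to it, since each block retains at least two marked indices. We have
\begin{equation}\label{grading}
\varphi'(W)=\begin{cases}\varphi(W),&\text{if }W\gamma_k=\gamma_kW,\\ \sqrt\kappa\,\varphi(W),&\text{if }W\gamma_k=-\gamma_kW.\end{cases}
\end{equation}
Also $\varphi'(gW)=\varphi'(Wg)$ for $g\in C(\Xi)$, because $g$ commutes with $\gamma_k$.

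Let $l$ be an originally marked index of block $j$. Both $\gamma_l$ and $Y_l$ anticommute with $\gamma_k$. Their equation~\eqref{lyap} hence remains true for $\varphi(\gamma_k\cdot\gamma_k)$, and so for $\varphi'$. Thus $Y_l'=Y_l$. As $k$ and $l$ now share a block,
\begin{equation}\label{sameblock}
G_j=\tfrac12\{\gamma_l,Y_l'\}=\tfrac12\{\gamma_k,Y_k'\}.
\end{equation}

To compute $Y_k'$, write $Y_k=G_i\gamma_k+V$, where $V$ anticommutes with $\gamma_k$. Put
\[
\widetilde Y=G_i\gamma_k+\sqrt\kappa\,V,\qquad D=G_i+\kappa(1-G_i)\geq1 .
\]
We claim that
\begin{equation}\label{claim}
\varphi'(B(\widetilde Y,Z))=\tfrac12\varphi'(D\{\gamma_k,Z\})\qquad\text{for all }Z\in\mathfrak B .
\end{equation}
If $Z$ anticommutes with $\gamma_k$, then~\eqref{grading} turns the left hand side into $\sqrt\kappa\,\varphi(B(Y_k,Z))$. This vanishes by~\eqref{lyap}, as does the right hand side. If $Z$ commutes with $\gamma_k$, then $\varphi(B(G_i\gamma_k,Z))=\varphi(G_i\gamma_kZ)$. So~\eqref{lyap} gives $\varphi(B(V,Z))=\varphi((1-G_i)\gamma_kZ)$, and by~\eqref{grading} the left hand side of~\eqref{claim} is
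\[
\varphi(G_i\gamma_kZ)+\kappa\,\varphi((1-G_i)\gamma_kZ)=\varphi'(D\gamma_kZ).
\]
Every $Z$ is a sum of these two types, so the claim holds.

Replace $Z$ by $D^{-1}Z$ in~\eqref{claim}. The element $D$ commutes with $\widetilde Y$ and $\gamma_k$, and can be moved cyclically under $\varphi'$. Hence $D^{-1}\widetilde Y$ solves the primed equation~\eqref{lyap} and equals $Y_k'$. By~\eqref{sameblock}, $G_j=G_i/D$, which is the required identity.
\end{proof}

\section{Lower bounds in the thermodynamic limit}\label{sec:proofs}

We now combine the second variation with the limiting statistics. Subsection~\ref{sec:rigid} shows that all stable states have the same limiting entropy production. Subsection~\ref{sec:integrate} integrates this result, and subsection~\ref{sec:eigen} passes from averages to typical values.

\subsection{The level density of a stable state}\label{sec:rigid}

\begin{proposition}\label{rigid}
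Fix a block profile $\lambda$, and let each $\rho_N$ be stable for it. Then $\mathcal I(\rho_N,\lambda)$ converges to a limit that depends only on the $f_i$ and $b_i$.
\end{proposition}

\begin{proof}
Put $G=\sum_if_iG_i$. The spectral measure of $\Omega$ in the vector $\gamma_k$ has second moment at most $(\log C)^2$. Its integrals of admissible functions converge to those of $\E\mu_i$. Together with $x\omega=\int_{-1}^1x^2(1-w^2x^2)^{-1}\dd w$, this turns~\eqref{production} into
\begin{equation}\label{Ilimit}
\lim\mathcal I=\sum_if_i\,\E\int x\omega\,\dd\mu_i=\E\int_{-1}^1\frac{G-1}{w^2}\,\dd w<\infty .
\end{equation}

Next we bound the left hand side of Lemma~\ref{hess} from below. Completing the square in each term of~\eqref{bkm} shows that, for any operator $T$,
\begin{equation}\label{dual}
\langle Q_\tau(\sigma_{kl})\rangle\geq2\,\mathrm{Re}\,\langle\Tr\sigma_{kl}T\rangle-\int_0^1\varphi_N(T^\dagger e^{z\Omega}T)\,\dd z .
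\end{equation}
Let $k\neq l$ be marked indices in blocks $i$ and $j$, so that $\beta=\sqrt{b_ib_j}$. Choose finite sums
\[
T=\ii\sum_m\gamma_k[\psi_m]\,\gamma_l[\phi_m],\qquad\Psi(\omega,\omega')=\sum_m\psi_m(\omega)\phi_m(\omega'),
\]
with real, smooth and compactly supported functions. Let $\nu=\E(\mu_i\otimes\mu_j)$. Proposition~\ref{car}(a) and (c), with the symmetry of the measures, give
\begin{align*}
\varphi(X_{kl}T)&=\textstyle\int(1-x)(1-x')\Psi\,\dd\nu,&\varphi(TX_{kl})&=\textstyle\int(1+x)(1+x')\Psi\,\dd\nu,\\
\ii\varphi(\gamma_lT\gamma_k)&=\textstyle\int(1+x)(1-x')\Psi\,\dd\nu,&-\ii\varphi(\gamma_kT\gamma_l)&=\textstyle\int(1-x)(1+x')\Psi\,\dd\nu .
\end{align*}
Inserting these into~\eqref{sigma}, we find
\[
\lim\langle\Tr\sigma_{kl}T\rangle=2\int\Big(\beta+\frac{xx'}\beta\Big)\Psi\,\dd\nu .
\]
The map $e^{z\Omega}$ is multiplicative, so it replaces $\Psi$ by $e^{z(\omega+\omega')}\Psi$, and $e^{z\Omega}T$ is norm continuous in $z$. Since $e^\omega=(1+x)/(1-x)$, the last integral in~\eqref{dual} has the limit
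\[
\int_0^1\dd z\int(1-x)(1-x')e^{z(\omega+\omega')}\Psi^2\,\dd\nu=2\int\frac{x+x'}{\omega+\omega'}\,\Psi^2\,\dd\nu .
\]

We optimise over $\Psi$, by approximating cut-off versions of the pointwise maximiser. Then we reflect $\omega'\to-\omega'$ and use
\[
\frac{\omega-\omega'}{x-x'}=\int_{-1}^1\frac{\dd w}{(1-wx)(1-wx')} .
\]
The result is
\begin{equation}\label{Qlower}
\lim\langle Q_\tau(\sigma_{kl})\rangle\geq2\int_{-1}^1\dd w\int\frac{(\beta-xx'/\beta)^2}{(1-wx)(1-wx')}\,\dd\nu .
\end{equation}

For fixed $w$ the integral factorises after expanding the square. By symmetry,
\[
\int\frac{x\,\dd\mu_i}{1-wx}=\frac{G_i-1}w,\qquad\int\frac{x^2\,\dd\mu_i}{1-wx}=\frac{G_i-1}{w^2}.
\]
Introduce
\[
P=\sum_if_ib_iG_i,\qquad R=\sum_if_i\frac{G_i-1}{b_iw^2}.
\]
By block symmetry, the left hand side of Lemma~\ref{hess} has as its limit the sum of the left hand sides of~\eqref{Qlower} with weights $f_if_j$. With~\eqref{Ilimit}, the lemma therefore gives
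\[
\E\int_{-1}^1\Big[P^2-2\frac{(G-1)^2}{w^2}+R^2\Big]\dd w\leq2\,\E\int_{-1}^1\frac{G-1}{w^2}\,\dd w .
\]

Proposition~\ref{subord} says that $G_i-1=b_i\theta G_i$. Hence $G-1=\theta P$ and $R=\theta G/w^2$, so that $PR=G(G-1)/w^2$. The last inequality becomes
\begin{equation}\label{square}
\E\int_{-1}^1(P-R)^2\,\dd w\leq0 .
\end{equation}
Thus $P=R$ almost everywhere, which means
\begin{equation}\label{selfcons}
\sum_if_i\,\frac{\theta-w^2b_i}{1-b_i\theta}=0 .
\end{equation}
Each fraction has the $\theta$-derivative $(1-w^2b_i^2)/(1-b_i\theta)^2>0$. So~\eqref{selfcons} has at most one solution with $0\leq\theta<1/\max_ib_i$. It follows that $G(w)$, and with it~\eqref{Ilimit}, depends neither on the states nor on the ultrafilter.
\end{proof}

As a check, take two blocks with $f_1=f$, $b_1=y$ and $b_2\to0$. Then~\eqref{selfcons} gives
\[
\theta=\frac{1-\sqrt{1-a^2y^2w^2}}{2(1-f)y}.
\]
The branch points $1/w=\pm ay$ are the edges of the level density found in~\cite{hkm}.

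\subsection{The average entropy}\label{sec:integrate}

\begin{proof}[Proof of Theorem~\ref{main}]
First let $\lambda$ be a block profile. For $0<t\leq1$ put
\[
F_N(t)=\frac1n\min_\rho\mathcal S(\rho,t\lambda),\qquad F_N^G(t)=\frac1n\mathcal S(\rho_G,t\lambda),
\]
where the minimum runs over even states. By~\eqref{debruijn} and~\eqref{production}, these functions are Lipschitz on each interval $[t_0,1]$ with $t_0>0$, uniformly in $N$.

For almost every $t$, all $F_N$ are differentiable. At such a point choose pure minimisers $\rho_{N,t}$. The function $t'\mapsto\mathcal S(\rho_{N,t},t'\lambda)/n$ touches $F_N$ from above at $t$, so the two derivatives agree. Hence
\[
F_N'(t)-(F_N^G)'(t)=\frac{\mathcal I(\rho_G,t\lambda)-\mathcal I(\rho_{N,t},t\lambda)}{4t}.
\]
Both states are stable for $t\lambda$, so this tends to zero by Proposition~\ref{rigid}. By dominated convergence, so does its integral over $[t_0,1]$.

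The zero profile produces the maximally mixed state. By Lemma~\ref{cont}, both $F_N(t_0)$ and $F_N^G(t_0)$ therefore lie within $s(1-\sqrt{t_0})$ of $\frac12\log2$. Letting first $N\to\infty$ and then $t_0\to0$, we get $F_N(1)-F_N^G(1)\to0$.

Now suppose that the theorem fails. Then there are $\delta>0$, states and profiles with $\mathcal S(\rho_G,\lambda)-\mathcal S(\rho,\lambda)\geq\delta N$ for infinitely many $N$. By Lemma~\ref{cont}, rounding the $\lambda_k$ to a sufficiently fine finite subset of $(0,1)$ leaves a deficit of at least $\delta N/2$. Pass to a subsequence on which the fraction of indices with each value converges. Values whose fraction tends to zero can be reassigned at a cost $o(N)$, again by Lemma~\ref{cont}. We obtain a block profile with an extensive deficit, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{pagecor}]
Combine Theorem~\ref{main} with~\eqref{discard} and~\eqref{mixed}. The convergence to $\mathcal P_y(f)$ is uniform in $f$ and $y$ by equicontinuity. Indeed, adding a mode to $A$ changes the entropy by at most $\log2$, and Lemma~\ref{cont} controls the dependence on $y$.
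\end{proof}

\subsection{Typical rotations and eigenstates}\label{sec:eigen}

We finish with concentration of measure and a union bound. The passage from randomly rotated states to SYK eigenstates follows the strategy of~\cite{nw}. We use the following standard fact~\cite[Chapter 5]{meckes}. There is a universal $c_0>0$ such that, for $n\geq3$, a function on $\mathrm{SO}(n)$ that is $L$-Lipschitz for the Hilbert--Schmidt geodesic distance deviates from its mean by more than $t$ with probability at most $2e^{-c_0nt^2/L^2}$.

\begin{proof}[Proof of Theorem~\ref{typical}]
(a) Choose $\lambda_*\in(0,1)$ with $2s(\sqrt{\lambda_*})\leq\varepsilon/4$. Let $\lambda$ equal $\lambda_*$ on $A$ and zero elsewhere, and put
\[
F(M)=S(\Phi_\lambda(\rho_M))-(N-N_A)\log2 .
\]
By Lemma~\ref{cont}, $|F(M)-S_A(\rho_M)|\leq\varepsilon N/4$. The function $F$ is invariant under left multiplication by a coordinate reflection, so its means over $\mathrm{SO}(n)$ and $\mathrm O(n)$ agree. By Corollary~\ref{pagecor}, this mean is at least $N[\mathcal P_1(N_A/N)-\varepsilon/2]$ for large $N$.

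A rotation at unit speed in the plane of orthonormal vectors $v,v'$ is generated by $\frac12\gamma(v)\gamma(v')$. Since $\Phi_\lambda$ is self-adjoint for the trace, this rotation changes $F$ at a rate of at most $\frac12\|[\gamma(v)\gamma(v'),\Phi_\lambda(\log\tau)]\|$. On even monomials one checks that
\[
[\gamma(v),\Phi_\lambda(Z)]=\Phi_\lambda\big([\gamma(\sqrt\lambda\,v),Z]\big),\qquad(\sqrt\lambda\,v)_k=\sqrt{\lambda_k}\,v_k .
\]
By~\eqref{harnack}, the rate is thus at most $\log C$. Every generator of $\mathrm{SO}(n)$ splits into rotations of $N$ orthogonal planes, so $F$ is $(\sqrt N\log C)$-Lipschitz. Concentration with $t=\varepsilon N/4$ bounds the failure probability for one subsystem by $2e^{-c'N^2}$, where $c'>0$ depends only on $\varepsilon$. A union bound over the $2^N$ subsystems proves (a).

(b) Replace $H$ by $H_M$, with an independent Haar distributed $M\in\mathrm{SO}(n)$, and condition on $H$. There are at most $2^N$ joint eigenspaces of $H$ and parity. In each one of dimension at most $N$, choose a $\delta$-net of the unit sphere with at most $(3/\delta)^{2N}$ points, where $\delta=\min(\varepsilon,1)/4$. By the Fannes--Audenaert inequality~\cite{audenaert}, the entropies $S_A$ of two unit vectors at distance at most $\delta$ differ by at most $(\delta N+1)\log2$. Apply (a), with $\varepsilon/2$, to the $e^{\mathcal O(N)}$ points of these nets, and take a union bound.
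\end{proof}

\section{Summary and outlook}\label{sec:outlook}

We have shown that no even fermionic state has a Page curve below that of a pure Gaussian state by an extensive amount. The same is true after attenuation, where the extremal curve is the mixed state curve of~\cite{hkm}. These random matrix formulas therefore give sharp bounds for interacting systems. For example, at $f=1/2$ every ensemble of even pure states that is invariant under Gaussian unitaries has an average entanglement entropy between $(\log2-\frac12)N-o(N)$ and $\frac12N\log2$.

The proof never shows that a minimiser is Gaussian. It shows that the level density of a minimiser solves the same equation~\eqref{selfcons} as that of a Gaussian state, and this already fixes the entropy. Propositions~\ref{car} and~\ref{subord} hold for every sequence of even states. They may thus be useful for computing the Page curves of specific non-Gaussian states.

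Several questions remain open. First, the argument gives no rate for $\varepsilon_N$, and we have not proved that Gaussian states are exact minimisers at finite $N$. Second, our mixed state result fixes the amount of noise. One may instead fix the total entropy to be $Ns(y)$ and ask whether~\eqref{mixed} is still minimal. This would make the mutual information curve of~\cite{hkm} a lower bound for all mixed states. Our method does not settle it, because the entropy constraint adds a term of the opposite sign to~\eqref{square}. Third, it is natural to seek the analogous results at fixed particle number and for Rényi entropies.

\end{document}
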